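\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tp}{{\mathsf T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Null}{Null}
\DeclareMathOperator{\Range}{Range}
\DeclareMathOperator{\sign}{sign}
\newcommand{\bA}{\mathbf A}\newcommand{\bB}{\mathbf B}\newcommand{\bF}{\mathbf F}
\newcommand{\bG}{\mathbf G}\newcommand{\bH}{\mathbf H}\newcommand{\bI}{\mathbf I}
\newcommand{\bO}{\mathbf O}\newcommand{\bP}{\mathbf P}\newcommand{\bQ}{\mathbf Q}
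\newcommand{\bW}{\mathbf W}\newcommand{\bPsi}{\boldsymbol\Psi}\newcommand{\bPi}{\boldsymbol\Pi}
\newcommand{\ba}{\mathbf a}\newcommand{\bb}{\mathbf b}\newcommand{\bg}{\mathbf g}
\newcommand{\bu}{\mathbf u}\newcommand{\bv}{\mathbf v}\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}\newcommand{\by}{\mathbf y}\newcommand{\bz}{\mathbf z}

\title{Quantile-based subspace constrained Kaczmarz methods\\ at every aspect ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how overdetermined a random linear system must be for the QuantileSCRK method of Lok and Rebrova to contract under adversarial corruptions. Their theorem requires the effective aspect ratio $r$ to exceed a large constant. We show that every $r>1$ suffices, and that the threshold for a fixed quantile $q$ is exactly $1/q$. With $\delta=1-1/r$, which may tend to zero, the method tolerates a fraction of corruptions of order $\delta^3/\log(e/\delta)$, for a class of matrices that includes discrete ones. This order is sharp: on Gaussian data, no choice of quantile guarantees a decrease of the mean squared error beyond it. Finally, a change of step size raises the fraction to order $\delta/\log(e/\delta)$, which matches what decoding by linear programming can achieve.
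\end{abstract}

\section{Introduction}

Large systems of linear equations $\bA\bx=\bb$ often contain a few grossly wrong measurements. Correcting them requires surplus equations, and these can be expensive to acquire. It is therefore important to know how much surplus an iterative solver really needs.

The \emph{randomized Kaczmarz method} \cite{SV09} projects its iterate onto the hyperplane of one randomly chosen equation at a time. The \emph{QuantileRK method} \cite{HNRS22} makes it robust by refusing the equations with the largest residuals, and is known to converge on random systems that are sufficiently tall. Lok and Rebrova \cite{LR24} introduced the \emph{QuantileSCRK method}, which also keeps the iterates in the solution space of $m_0$ trusted equations. For an $m\times n$ random matrix, they proved linear convergence when
\begin{equation}\label{eq:LR}
 \frac{m-m_0}{n-m_0}\ge R \qquad\text{and}\qquad \beta\le\beta_0,
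\end{equation}
where $\beta$ is the corrupted fraction of the untrusted equations. The constant $R$ given by their proof exceeds $100$, so an almost-square system is covered only if nearly all of its equations are trusted. They suggested that the estimates of $R$ and $\beta_0$ could be sharpened.

In this paper, we find (a) \emph{the optimal value of $R$}; (b) \emph{the optimal order of $\beta_0$ as the aspect ratio approaches one}; and (c) \emph{a step size that corrects far more corruptions in this regime at the same cost per iteration}.

\subsection{Setup and notation}

Let $\bA\in\R^{m\times n}$, $m>n$, have rows $\ba_j$, and let $\bb=\bA\bx^*$. A subscript set selects rows of a matrix or entries of a vector. The rows are split into a trusted set $I_0$ of size $0\le m_0<n$ and its complement $I_1$. The block $\bA_{I_0}$ is deterministic with full row rank, and $\bP$ is the orthogonal projector onto $\Null(\bA_{I_0})$. We write
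\[
 M=m-m_0,\qquad d=n-m_0,\qquad \ell=m-n=M-d,\qquad \delta=\ell/M,
\]
and identify $I_1$ with $[M]=\{1,\dots,M\}$. The effective aspect ratio is $M/d=1/(1-\delta)$. We observe $\widetilde\bb=\bb+\bb_{\mathcal C}$, where $\bb_{\mathcal C}$ is supported on an unknown set $\mathcal C\subseteq I_1$ with $|\mathcal C|\le\beta M$.

The Euclidean and spectral norms are denoted by $\norm\cdot$, the Frobenius norm by $\norm\cdot_F$, and the pseudoinverse by $\dagger$. We use the following assumptions on the rows of $\bA_{I_1}$.
\begin{enumerate}[label=\textbf{A\arabic*.},leftmargin=*]
\item The rows are independent, mean-zero, isotropic and $K$-subgaussian.
\item Each row is log-concave or has independent entries with densities bounded by $D$.
\item For some $\kappa\in(0,1)$, each row $\ba$ satisfies
$\Pp(\ba^\tp\bH\ba<\kappa\tr\bH)\le 2e^{-\kappa\tr\bH}$ for all symmetric $\bH$ with $\mathbf 0\preceq\bH\preceq\bI$.
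\end{enumerate}
The model of \cite{LR24} consists of A1 and A2. Given A1, Assumption A3 is weaker than A2, and it also allows random signs and rows that are uniform on a sphere (Remark~\ref{rem:A3}). Unless stated otherwise, $c,C>0$ depend only on $K$ and $\kappa$ and may change between occurrences.

\subsection{Methods and main results}

\subsubsection{The QuantileSCRK method}

Fix $q\in(0,1]$. Throughout, $t=(1-q)M$ and $\beta M$ are integers. QuantileSCRK starts from $\bx^0=\bA_{I_0}^\dagger\bb_{I_0}$. At the iterate $\bx^k$, it computes the residuals $r_j=\widetilde b_j-\ba_j^\tp\bx^k$ for $j\in I_1$, the $qM$-th smallest value $\gamma_q$ of $|r_j|$, and the admissible set $J=\{j\in I_1:|r_j|\le\gamma_q\}$. It then draws $j\in J$ with probability proportional to $\norm{\bP\ba_j}^2$ and sets
\begin{equation}\label{eq:update}
 \bx^{k+1}=\bx^k+\xi_j\frac{\bP\ba_j}{\norm{\bP\ba_j}^2},
\end{equation}
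with $\xi_j=r_j$. (If all the sampling weights vanish, the iterate stays put.) For $m_0=0$ this is QuantileRK with norm-weighted sampling.

For a given $\bA$, we say that a method \emph{corrects a fraction $\beta$ at rate $\rho>0$} if
\begin{equation}\label{eq:goal}
 \E\norm{\bx^k-\bx^*}^2\le(1-\rho)^k\norm{\bx^0-\bx^*}^2\qquad\text{for all }k\ge 0,
\end{equation}
for every $\bx^*$ and every corruption with $|\mathcal C|\le\beta M$. Both may depend on $\bA$. In this language, the proof of \cite[Theorem~4.1]{LR24} shows that, under A1, A2 and \eqref{eq:LR}, QuantileSCRK corrects a fraction $\beta$ at a rate of order $1/d$ with high probability. Our main result needs only logarithmically many surplus equations.

\begin{theorem}\label{thm:main}
Assume A1, A3 and $\ell\ge C\log M$. With probability at least $1-Ce^{-c\ell}$, for all $q$ and $\beta$ such that
\[
 1-q\le\frac{c\,\delta}{\log(e/\delta)}\qquad\text{and}\qquad\beta\le c\,\delta^2(1-q),
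\]
QuantileSCRK corrects a fraction $\beta$ at rate $c\,\delta^2/d$.
\end{theorem}

The corruptions cost only a constant factor in the rate. Indeed, for a large Gaussian matrix with $\delta$ fixed, the corruption-free rate of \cite[Theorem~1.1]{LR24} is asymptotic to $(1-\sqrt{1-\delta})^2/d$, which has order $\delta^2/d$. The next result shows that the bound on $\beta$ is sharp, and that no other quantile does better.

\begin{theorem}\label{thm:converse}
There are absolute constants $\delta_0,c,C>0$ with the following property. Let $\bA_{I_1}$ be standard Gaussian, $\delta\le\delta_0$ and $\ell\ge C\log M$. With probability at least $1-Ce^{-c\ell}$, for all $q$ and $\beta$ such that
\[
 \beta>C\delta^2\min\Big\{1-q,\ \frac{\delta}{\log(e/\delta)}\Big\},
\]
there are $\bx^*$ and a corruption with $|\mathcal C|\le\beta M$ for which QuantileSCRK satisfies $\E\norm{\bx^1-\bx^*}^2\ge\norm{\bx^0-\bx^*}^2>0$. In particular, it does not correct a fraction $\beta$ at any rate.
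\end{theorem}

Thus, after optimizing over $q$ and up to rounding $\beta M$ to an integer, the largest correctable fraction has order $\delta^3/\log(e/\delta)$.

\begin{remark}[Meaning of sharpness]
Theorem~\ref{thm:converse} concerns the uniform guarantee \eqref{eq:goal}. It does not exclude that the error rises at first and tends to zero later.
\end{remark}

If the quantile is fixed in advance, as in \cite{LR24}, we can identify the best constant in \eqref{eq:LR}.

\begin{theorem}\label{thm:fixedq}
Assume A1 and A2, and fix $q\in(0,1)$ and $R>1/q$. There are $\beta_0,c>0$, depending only on $q,R,K,D$, such that if $M/d\ge R$, then with probability at least $1-4e^{-M}$, QuantileSCRK corrects every fraction $\beta\le\beta_0$ at rate $c/d$. Conversely, for every matrix with $M/d<1/q$, there is an uncorrupted system on which $\bx^k=\bx^0\ne\bx^*$ for all $k$.
\end{theorem}

\subsubsection{The TrimmedSCRK method}

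In the example behind Theorem~\ref{thm:converse}, an admissible corrupted residual is much larger than a typical clean one, so the corrupted steps are disproportionately long. This suggests giving all admissible equations the same coefficient. The \emph{TrimmedSCRK method} is identical to QuantileSCRK, except that \eqref{eq:update} is used with
\begin{equation}\label{eq:trimmed}
 \xi_j=\frac{\Lambda}{2M}\sign(r_j),\qquad \Lambda=\text{the sum of the $qM$ smallest values of }|r_i|,\ i\in I_1 .
\end{equation}

\begin{theorem}\label{thm:trimmed}
Assume A1, A3 and $\ell\ge C\log M$. With probability at least $1-Ce^{-c\ell}$, for all $q$ and $\beta$ such that $\beta\le1-q\le c\,\delta/\log(e/\delta)$, TrimmedSCRK corrects a fraction $\beta$ at rate $c\,\delta^2/(d\log(e/\delta))$.
\end{theorem}

For comparison, exact minimization of the $\ell_1$ residual over the trusted solution space is equivalent to basis pursuit with an $\ell\times M$ parity-check matrix \cite{CT05}. By \cite[Theorem~10.11]{FR13}, it cannot correct every corruption of a fraction larger than $C\delta/\log(e/\delta)$, whatever the matrix.

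\begin{example}
Let $m=n+\lceil n^{0.9}\rceil$. Condition \eqref{eq:LR} requires all but $O(n^{0.9})$ of the equations to be trusted. With no trusted equations at all, QuantileSCRK corrects order $n^{0.7}/\log n$ corruptions by Theorem~\ref{thm:main}, and TrimmedSCRK corrects order $n^{0.9}/\log n$ by Theorem~\ref{thm:trimmed}.
\end{example}

\subsection{Organization}

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:matrix} contains the random matrix estimates. Section~\ref{sec:quantile} proves Theorems~\ref{thm:main}, \ref{thm:converse} and~\ref{thm:fixedq}, and Section~\ref{sec:trimmed} proves Theorem~\ref{thm:trimmed}. Section~\ref{sec:conclusion} lists open questions.

\section{Related works}\label{sec:related}

\paragraph{Quantile-based Kaczmarz methods}
QuantileRK was first analyzed in \cite{HNRS22} for $m\ge Cn$. Later work treats subsampled quantiles \cite{CCMW25,CLNY26}, streaming data with explicit corruption levels \cite{BCC26}, the removal of unreliable rows \cite{SHR26}, and dense noise \cite{SR26}. To our knowledge, the random matrix guarantees in this line assume a large aspect ratio or fresh rows; see, for example, the statements collected in \cite[Section~1]{CLNY26}.

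Steinerberger \cite{Ste23} gave a deterministic condition for convergence, and versions of it appear in \cite{LR24,CLNY26,SR26}. It requires $\sqrt{\beta/(1-q)}$ to be below the squared ratio of a restricted smallest singular value to the largest one. On large Gaussian matrices with $\delta$ fixed, this ratio is $O(\delta^2)$ and $1-q\le\delta$ is necessary, so the condition cannot go beyond $\beta=O(\delta^5)$. Our Lemma~\ref{lem:det} follows Steinerberger's argument, but compares gain and loss on the same residual vector.

\paragraph{Least absolute deviations}
Error correction by $\ell_1$ minimization is studied in \cite{CT05,RV05}. The update \eqref{eq:trimmed} is a stochastic subgradient step for this objective. It is close to QuantileSGD \cite{HNRS22}, which takes a residual quantile as its step size and was analyzed for tall systems. Step sizes based on $\ell_1$ residuals, with or without trimming, have also been used in hard thresholding methods; see, e.g., \cite{LLS23} for this line of work. Our contribution in Theorem~\ref{thm:trimmed} is the guarantee at every aspect ratio.

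\paragraph{Almost-square random matrices}
Sharp bounds on the smallest singular value are known for i.i.d.\ subgaussian entries \cite{RV09} and for several log-concave ensembles \cite{FLM25}. The projector $\bP$ destroys independence within rows, so we give a proof that uses only the independence of different rows. It combines a standard leave-one-out identity with the barrier method of \cite{BSS12}, which was adapted to random rows in \cite{SV13}. Wang \cite{Wan14} bounded the singular values of all row submatrices of a Gaussian matrix that have a fixed aspect ratio above one. Together with \cite[Lemma~4.2]{LR24}, this already yields the Gaussian case of the positive part of Theorem~\ref{thm:fixedq}. For Gaussian matrices, the first inequality of Lemma~\ref{lem:l1} is the Kashin--Garnaev--Gluskin theorem, and we derive it by the usual block decomposition from compressed sensing \cite{FR13}.

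\section{Analysis of the projected matrix}\label{sec:matrix}

Let the columns of $\bQ\in\R^{n\times d}$ be an orthonormal basis of $\Null(\bA_{I_0})$. Set $\bB=\bA_{I_1}\bQ\in\R^{M\times d}$, with rows $\bz_j=\bQ^\tp\ba_j$. These rows inherit A1. They also inherit A3, since $\bz_j^\tp\bH\bz_j=\ba_j^\tp\bQ\bH\bQ^\tp\ba_j$. In this section we assume A1, A3 and $\ell\ge C\log M$ with $C$ large, and we write
\[
 \bW_I=\bB_I^\tp\bB_I,\qquad \nu=\ell^2/M=\delta\ell=\delta^2M.
\]

We need some standard facts. Concatenations of independent mean-zero $K$-subgaussian vectors are $CK$-subgaussian, as are their linear combinations with coefficient vector of norm at most one. If $\bg,\bg'$ are independent, mean-zero and $CK$-subgaussian, and $\bF$ is a fixed matrix, then
\begin{align}
 \Pp\big(\norm{\bF\bg}>C(\norm\bF_F+\sqrt x\,\norm\bF)\big)&\le e^{-x} &&\text{for }x>0,\label{eq:HKZ}\\
 \E\exp(\lambda\,\bg^\tp\bF\bg')&\le\exp(C\lambda^2\norm\bF_F^2)&&\text{for }|\lambda|\le c/\norm\bF;\label{eq:chaos}
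\end{align}
see \cite{HKZ12} and \cite[Lemmas~6.2.2 and~6.2.3]{Ver18}. Applying \eqref{eq:HKZ} to the concatenated rows gives, under A1 alone,
\begin{equation}\label{eq:frob}
 \Pp(\norm\bB_F^2>CMd)\le e^{-M}.
\end{equation}

\begin{remark}[Distributions satisfying A3]\label{rem:A3}
Let $\ba$ be as in A1. If its entries are independent, then A3 follows from the Hanson--Wright inequality \cite[Theorem~6.2.1]{Ver18}, because $\norm\bH_F^2\le\tr\bH$. If it is log-concave, then Paouris \cite{Pao12} proved that $\Pp(\norm{\bF\ba}\le\varepsilon\norm\bF_F)\le\varepsilon^{c\norm\bF_F^2/(K\norm\bF)^2}$ for all $\varepsilon$ below an absolute constant, and we take $\bF=\bH^{1/2}$. In both cases $\kappa$ depends only on $K$. The spherical case $\ba=\sqrt n\,\bg/\norm\bg$ follows from the Gaussian case and $\Pp(\norm\bg^2>2n)\le e^{-cn}$.
\end{remark}

\subsection{The bottom of the spectrum}

For $\mu>0$, let $\bH_I=\mu(\bW_I+\mu\bI)^{-1}$. Its trace is a smoothed count of the eigenvalues of $\bW_I$ below $\mu$. We first prove exponential tail bounds for this count.

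\begin{lemma}\label{lem:trace}
Fix $I\subseteq[M]$ and let $X=\tr\bH_I$.
\begin{enumerate}[(a)]
\item If $|I|=d$, $x\ge24Me^{-\kappa x}$ and $\mu=\kappa x^2/(12M)$, then $\Pp(X\ge2x)\le e^{-x}$.
\item If $|I|\ge M/2$, $\delta\le1/80$, $\ell\ge80$ and $\mu=\nu$, then $\Pp(X\le\ell/80)\le e^{-\ell/80}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $j\in I$, put $X_j=\tr\bH_{I\setminus\{j\}}$ and $w_j=\mu/(\mu+\bz_j^\tp\bH_{I\setminus\{j\}}\bz_j)$. The difference $\bH_{I\setminus\{j\}}-\bH_I$ is positive semidefinite, with rank and norm at most one. Hence $X\le X_j\le X+1$. By the Sherman--Morrison formula, $\bz_j^\tp(\bW_I+\mu\bI)^{-1}\bz_j=1-w_j$. The left sides sum to $d-X$, so
\begin{equation}\label{eq:loo}
 X+|I|-d=\sum_{j\in I}w_j .
\end{equation}
Let $\E_j$ denote expectation over $\bz_j$, on which $X_j$ does not depend. Jensen's inequality and A3 give, respectively, the two bounds
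\begin{equation}\label{eq:w}
 \frac{\mu}{\mu+X_j}\le\E_jw_j\le\frac{\mu}{\kappa X_j}+2e^{-\kappa X_j}.
\end{equation}

(a) The function $f(a)=e^a\mathbf 1\{a\ge x\}$ is nondecreasing. When $X_j\ge x$, the upper bound in \eqref{eq:w} is at most $x/(6M)$. Therefore
\[
 x\,\E f(X)\le\E[Xf(X)]\le\sum_{j\in I}\E[w_jf(X_j)]\le\frac x6\,\E f(X+1)\le\frac x2\big(\E f(X)+e^x\big),
\]
where the last step uses $f(a+1)\le e(f(a)+e^x)$. Thus $\E f(X)\le e^x$, and Markov's inequality gives (a).

(b) By \eqref{eq:loo}, \eqref{eq:w} and $|I|-d\le\ell$,
\[
 \E[(X+\ell)e^{-X}]\ge\sum_{j\in I}\E[w_je^{-X_j}]\ge\sum_{j\in I}\E\frac{\nu e^{-X_j}}{\nu+X_j}\ge\E\frac{\ell^2e^{-X}}{2e(\nu+X+1)}.
\]
So $\E[g(X)e^{-X}]\ge0$, where $g(a)=a+\ell-\ell^2/(2e(\nu+a+1))$. For $0\le a\le\ell/40$ we have $\nu+a+1\le\ell/20$, and hence $g(a)\le-2\ell$. For $a>\ell/40$ we have $g(a)e^{-a}\le(a+\ell)e^{-a}\le2\ell e^{-\ell/40}$. It follows that $\E[e^{-X}\mathbf 1\{X\le\ell/40\}]\le e^{-\ell/40}$, which implies (b).
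\end{proof}

Part (a) controls a square submatrix. We now use the surplus rows to move its spectrum away from zero.

\begin{lemma}\label{lem:barrier}
Fix $I\subseteq[M]$ with $|I|\ge d+\ell/2$. With probability at least $1-2e^{-c\ell}$, we have $\bW_I\succeq c\nu\bI$ and $\tr\bW_I^{-1}\le C/\delta$.
\end{lemma}

\begin{proof}
For a fixed $\bG\succ\mathbf 0$, the variable $\bz_j^\tp\bG^2\bz_j/\tr\bG^2$ is a convex combination of squared one-dimensional marginals. It has mean one and second moment at most $C$. By the Paley--Zygmund inequality, it is at least $1/2$ with probability at least $2p$, for some $p=p(K)>0$. Set
\[
 x=\frac{p^2\ell}{96},\qquad\mu=\frac{\kappa x^2}{12M},\qquad\varphi=\frac{2x}{\mu}\ge1,\qquad\Delta=\frac p{6\varphi}.
\]
We expose the rows in $I$ one at a time. With $\bW$ the Gram matrix $\sum\bz_j\bz_j^\tp$ of the exposed rows, we maintain a number $\lambda$ such that
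\begin{equation}\label{eq:inv}
 \bW\succ\lambda\bI\qquad\text{and}\qquad\tr(\bW-\lambda\bI)^{-1}\le\varphi .
\end{equation}
Since $\ell\ge C\log M$, Lemma~\ref{lem:trace}(a) applies. After $d$ rows, it gives \eqref{eq:inv} with $\lambda=-\mu$, except with probability $e^{-x}$.

Suppose that \eqref{eq:inv} holds, and let $\bz$ be the next row. The eigenvalues of $\bW-\lambda\bI$ are at least $1/\varphi\ge2\Delta$. Thus $\bG=(\bW-(\lambda+\Delta)\bI)^{-1}$ is positive definite, $\tr\bG\le2\varphi$, and $\tr\bG\le\varphi+\Delta\tr\bG^2$ by the resolvent identity. Call $\bz$ \emph{good} if
\[
 \bz^\tp\bG^2\bz\ge\tfrac12\tr\bG^2\qquad\text{and}\qquad\bz^\tp\bG\bz\le2\varphi/p .
\]
By Markov's inequality, this has conditional probability at least $2p-p=p$. A good row satisfies $\Delta(1+\bz^\tp\bG\bz)\le1/2$, so
\[
 \tr\big(\bW+\bz\bz^\tp-(\lambda+\Delta)\bI\big)^{-1}=\tr\bG-\frac{\bz^\tp\bG^2\bz}{1+\bz^\tp\bG\bz}\le\tr\bG-\Delta\tr\bG^2\le\varphi .
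\]
We raise $\lambda$ by $\Delta$ after a good row and leave it unchanged otherwise. In both cases \eqref{eq:inv} is preserved.

At least $\ell/2$ rows follow the first $d$. By comparison with a binomial variable, at least $p\ell/4$ of them are good, except with probability $e^{-p\ell/16}$. The final value of $\lambda$ is then at least $-\mu+p\ell\Delta/4=\mu$. Hence $\bW_I\succeq\mu\bI$ and $\tr\bW_I^{-1}\le\varphi$. Finally, $\mu\ge c\nu$ and $\varphi\le C/\delta$.
\end{proof}

\subsection{Deleting rows}

The next lemma is the main input for our convergence results. Part (ii) says that no small set of equations carries all of a residual vector: a share of order $\delta$ always remains outside.

\begin{lemma}\label{lem:delete}
Let $\bPsi=(\bI+\bB\bB^\tp/\nu)^{-1}$. There is an integer $h\ge c\ell/\log(e/\delta)$ such that, with probability at least $1-Ce^{-c\ell}$, the following hold for all $T\subseteq[M]$ with $|T|\le h$:
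\begin{enumerate}[(i)]
\item $\norm{\bB_{T^c}\bu}^2\ge c\nu\norm\bu^2$ for all $\bu\in\R^d$;
\item $\norm{\bB_{T^c}\bu}^2\ge c\delta\norm{\bB\bu}^2$ for all $\bu\in\R^d$;
\item $\bv^\tp\bPsi\bv\le C\delta\norm\bv^2$ for all $\bv\in\R^M$ supported on $T$.
\end{enumerate}
\end{lemma}

\begin{proof}
First fix $T$ with $|T|\le c_1\ell$, where $c_1\le1/2$ is a small constant.

\textbf{Step 1: Parts (i) and (ii).}
Lemma~\ref{lem:barrier} with $I=T^c$ gives (i). On its event, $\bF=\bW_{T^c}^{-1/2}$ satisfies $\norm\bF_F^2\le C/\delta$ and $\ell\norm\bF^2\le C/\delta$. Condition on $\bB_{T^c}$. Apply \eqref{eq:HKZ} with $x=2\ell$ to $\bg=\bB_T^\tp\bv$, for each $\bv$ in a $1/2$-net of the unit sphere of $\R^T$ of size at most $5^{|T|}$. Except with probability $5^{\ell/2}e^{-2\ell}\le e^{-\ell}$, we get $\norm{\bB_T\bF}^2\le C/\delta$. This says that $\norm{\bB_T\bu}^2\le(C/\delta)\norm{\bB_{T^c}\bu}^2$ for all $\bu$, which implies (ii).

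\textbf{Step 2: Part (iii).}
Since $\bPsi\preceq\bI$, we may assume that $\delta\le1/80$. Let $\bH=\nu(\bW_{T^c}+\nu\bI)^{-1}$ and $X=\tr\bH$. By the Schur complement formula, the $T\times T$ block of $\bPsi$ equals
\begin{equation}\label{eq:schur}
 (\bI+\bB_T\bH\bB_T^\tp/\nu)^{-1}.
\end{equation}
By Lemma~\ref{lem:trace}(b), $X\ge\ell/80$ except with probability $e^{-\ell/80}$. Condition on such a $\bB_{T^c}$. By A3, all diagonal entries of $\bB_T\bH\bB_T^\tp$ are at least $\kappa X$, except with probability $2|T|e^{-\kappa X}\le Ce^{-c\ell}$.

Let $\bO$ be the off-diagonal part of $\bB_T\bH\bB_T^\tp$. For a unit vector $\bv\in\R^T$ and $V\subseteq T$, put $\bg_V=\sum_{j\in V}v_j\bz_j$. Then $\bv^\tp\bO\bv$ is the average of $4\bg_V^\tp\bH\bg_{T\setminus V}$ over all subsets $V$. By Jensen's inequality, \eqref{eq:chaos} and $\norm\bH_F^2\le X$, we have $\E e^{\lambda\bv^\tp\bO\bv}\le e^{C\lambda^2X}$ for $|\lambda|\le c$. Hence $\Pp(|\bv^\tp\bO\bv|>\kappa X/4)\le2e^{-cX}$. A $1/4$-net gives $\norm\bO\le\kappa X/2$ except with probability $2\cdot9^{|T|}e^{-cX}$, which is at most $2e^{-c\ell}$ if $c_1$ is small. On these events $\bB_T\bH\bB_T^\tp\succeq(\kappa\ell/160)\bI$, so \eqref{eq:schur} has norm at most $160\delta/\kappa$.

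\textbf{Step 3: Union bound.}
Each fixed $T$ fails with probability at most $Ce^{-c_2\ell}$. Let $h'=c_0\ell/\log(e/\delta)$ with $c_0\le c_1$, and $h=\lfloor h'\rfloor$. The number of sets of size at most $h$ is at most
\[
 (eM/h')^{h'}\le\exp\big(c_0(2+\log(1/c_0))\ell\big)\le e^{c_2\ell/2}
\]
if $c_0$ is small. Finally, $\ell\ge C\log M$ ensures that $h'\ge1$, so $h\ge h'/2$.
\end{proof}

For TrimmedSCRK we need the following consequence in the $\ell_1$ norm.

\begin{lemma}\label{lem:l1}
On the event of Lemma~\ref{lem:delete}, every $\by=\bB\bu$ satisfies
\[
 \norm\by_1^2\ge ch\norm\by^2\qquad\text{and}\qquad\norm\by_1^2\ge ch\ell\norm\bu^2 .
\]
\end{lemma}

\begin{proof}
Write $\by=\sum_{i\ge0}\by^{(i)}$, where $\by^{(0)}$ keeps the $h$ entries of largest magnitude, $\by^{(1)}$ keeps the next $h$, and so on. Each entry of $\by^{(i)}$, $i\ge1$, has magnitude at most $\norm{\by^{(i-1)}}_1/h$. Thus $\sum_{i\ge1}\norm{\by^{(i)}}\le\norm\by_1/\sqrt h$.

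Let $\bPi$ be the orthogonal projector onto $\Range(\bB)^\perp$, and note that $\bPi\preceq\bPsi$. If $\bv$ is supported on a set $T$ with $|T|\le h$, then by (ii), for every $\bw\in\R^d$,
\[
 \norm\bv\le\norm{\bv-\bB\bw}+C\delta^{-1/2}\norm{\bB_{T^c}\bw}\le C\delta^{-1/2}\norm{\bv-\bB\bw}.
\]
Minimizing over $\bw$ gives $\norm{\bPi\bv}\ge c\sqrt\delta\norm\bv$. Since $\bPi\by=\mathbf 0$, this and (iii) yield
\[
 c\sqrt\delta\norm{\by^{(0)}}\le\norm{\bPi\by^{(0)}}\le\sum_{i\ge1}\norm{\bPi\by^{(i)}}\le C\sqrt{\delta/h}\,\norm\by_1 .
\]
Hence $\sum_{i\ge0}\norm{\by^{(i)}}\le C\norm\by_1/\sqrt h$, which proves the first claim. Applying (iii) to each block also gives $\norm{\bPsi^{1/2}\by}^2\le C\delta\norm\by_1^2/h$. On the other hand, with $\bW=\bB^\tp\bB\succeq c\nu\bI$,
\[
 \norm{\bPsi^{1/2}\by}^2=\nu\,\bu^\tp\bW(\bW+\nu\bI)^{-1}\bu\ge c\nu\norm\bu^2 .
\]
The second claim follows because $\nu/\delta=\ell$.
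\end{proof}

\section{Analysis of the QuantileSCRK algorithm}\label{sec:quantile}

Both methods keep $\bx^*-\bx^k$ in $\Null(\bA_{I_0})$. Write $\bx^*-\bx^k=\bQ\bu$ and $\by=\bB\bu$, so that $r_j=y_j$ for $j\notin\mathcal C$. The update \eqref{eq:update} replaces $\bu$ by $\bu-\xi_j\bz_j/\norm{\bz_j}^2$. If $\bB_J\ne\mathbf 0$, then expanding the square and averaging over $j$, conditionally on $\bx^k$, gives
\begin{equation}\label{eq:step}
 \E_k\norm{\bx^{k+1}-\bx^*}^2\le\norm\bu^2-\frac{\Gamma}{\norm{\bB_J}_F^2},\qquad\Gamma\coloneqq\sum_{j\in J}(2\xi_jy_j-\xi_j^2).
\end{equation}
Equality holds if no $\bz_j$ vanishes. (A zero row is never sampled, and it contributes $-\xi_j^2\le0$ to $\Gamma$.) Note also that every $\bu\in\R^d$ occurs as an initial error, since $\bx^*=\bQ\bu$ gives $\bx^0=\mathbf 0$.

\subsection{A deterministic condition for convergence}

\begin{lemma}\label{lem:det}
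Let $\sigma>0$, $\omega\in(0,1]$ and $s=\beta M$. Suppose that
\[
 \norm{\bB_{T^c}\bu}^2\ge\max\{\sigma^2\norm\bu^2,\ \omega\norm{\bB\bu}^2\}\qquad\text{for all }\bu\in\R^d\text{ and }|T|\le t+s .
\]
If $\beta\le\omega^2(1-q)/72$, then QuantileSCRK corrects a fraction $\beta$ at rate $\sigma^2/(2\norm\bB_F^2)$.
\end{lemma}

\begin{proof}
Let $T=J^c\cup\mathcal C$, so that $|T|\le t+s$. The clean admissible rows contribute $\norm{\by_{T^c}}^2$ to $\Gamma$. If $s=0$, there are no other terms. Otherwise $0<s\le t/2$. At least $t+1$ rows have $|r_j|\ge\gamma_q$, and at least $t/2$ of them are clean, so $\gamma_q^2\le2\norm\by^2/t$. By the Cauchy--Schwarz inequality, the corrupted admissible rows decrease $\Gamma$ by at most
\[
 s\gamma_q^2+2\gamma_q\sqrt s\,\norm\by\le3\sqrt{2s/t}\,\norm\by^2\le\tfrac\omega2\norm\by^2\le\tfrac12\norm{\by_{T^c}}^2 .
\]
In either case $\Gamma\ge\sigma^2\norm\bu^2/2$. Insert this into \eqref{eq:step}, use $0<\norm{\bB_J}_F\le\norm\bB_F$, and iterate.
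\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:fixedq}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Lemma~\ref{lem:delete}, and assume $\norm\bB_F^2\le CMd$ by \eqref{eq:frob}. If the constant in the theorem is small enough, then $\beta M\le t\le h/2$. Parts (i) and (ii) let us apply Lemma~\ref{lem:det} with $\sigma^2=c\delta^2M$ and $\omega=c\delta$. The resulting rate is at least $c\delta^2/d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixedq}]
Let $\alpha=(q+1/R)/2$ and $N=\lceil\alpha M\rceil$. By \cite[Theorem~4.6.1]{Ver18}, $\norm\bB\le C_0\sqrt M$ except with probability $2e^{-M}$, where $C_0\ge1$. For a unit vector $\bu$, the entries of $\bB\bu$ are independent with densities at most $\max\{1,\sqrt2D\}$; see \cite[Lemma~5.5]{LV07} for log-concave rows and \cite[Theorem~1.2]{RV15} for independent entries. A ball of radius $a$ in $\R^N$ has volume at most $(a\sqrt{2\pi e/N})^N$. So for $|I|=N$ and $\varepsilon\in(0,1)$,
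\[
 \Pp\big(\norm{\bB_I\bu}\le(1+C_0)\varepsilon\sqrt M\big)\le(C_1\varepsilon)^N,
\]
with $C_1=C_1(\alpha,K,D)\ge1$. Take a union bound over all such $I$ and all $\bu$ in an $\varepsilon$-net of the unit sphere. The total probability is at most
\[
 2^M(3/\varepsilon)^d(C_1\varepsilon)^N\le(6C_1\varepsilon^{\alpha-1/R})^M\le e^{-M}
\]
for a small constant $\varepsilon$, because $\alpha>1/R$. Passing from the net to the sphere gives $\norm{\bB_I\bu}\ge\varepsilon\sqrt M\norm\bu$ for all $\bu$ and all $|I|\ge\alpha M$. Lemma~\ref{lem:det} now applies with $\sigma^2=\varepsilon^2M$, $\omega=\varepsilon^2/C_0^2$ and $\beta\le\beta_0\coloneqq\min\{q-\alpha,\ \omega^2(1-q)/72\}$. With \eqref{eq:frob}, this proves the first claim.

If $qM<d$, choose $\bu\ne\mathbf 0$ orthogonal to $qM$ rows of $\bB$, and let $\bx^*=\bQ\bu$. Without corruptions, $\gamma_q=0$ at $\bx^0=\mathbf 0$. Every admissible residual vanishes, so the iterate never moves.
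\end{proof}

\subsection{Proof of Theorem~\ref{thm:converse}}

We construct a residual vector with $t$ large clean entries, which use up all the rejections, and with very little mass on the other clean entries.

\begin{lemma}\label{lem:bad}
Let $\bB$ be standard Gaussian, $\delta\le1/16$ and $\ell\ge C\log M$. There is an absolute constant $C_*$ such that the following holds with probability at least $1-Ce^{-c\ell}$. For all integers $0\le t\le\ell$ and $1\le s\le\ell$ and all $\alpha>0$, there are disjoint sets $T,S$ of sizes $t,s$ and a vector $\by\in\Range(\bB)$, equal to $1$ on $T$ and to $\alpha$ on $S$, such that
\[
 \norm{\by_{(T\cup S)^c}}^2\le C_*\delta(\tau+s\alpha^2),\qquad\tau\coloneqq\min\{t,\ \ell/\log(e/\delta)\}.
\]
\end{lemma}

\begin{proof}
By rotation invariance, $\Range(\bB)$ has the same law as $\Null(\bG)$, where $\bG\in\R^{\ell\times M}$ has independent standard Gaussian columns $\bg_j$. We prove the claim for $\Null(\bG)$. Partition $[M]$ into $\ell$ groups of size $N=\lfloor1/(4\delta)\rfloor\ge4$, a set $S_0$ of size $\ell$, and a remainder $I$ with $|I|\ge M/2$. Let $S$ consist of the first $s$ indices of $S_0$.

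\textbf{Step 1: Basic events.}
Let $\bG'$ be the submatrix of columns in $I$. The Gaussian singular value bound \cite[Section~7.3]{Ver18} gives $\sigma_{\min}(\bG')\ge\sqrt M/4$, except with probability $2e^{-cM}$. A standard Gaussian vector in $\R^\ell$ has squared norm above $4\ell$ with probability at most $e^{-\ell/2}$. Hence, except with probability $3Me^{-\ell/2}$, for all $j,s,t$,
\begin{equation}\label{eq:basic}
 \norm{\bg_j}^2\le4\ell,\qquad\Big\lVert\sum_{j\in S}\bg_j\Big\rVert^2\le4\ell s,\qquad\Big\lVert\sum_{j\in T_t}\bg_j\Big\rVert^2\le4\ell t,
\end{equation}
where $T_t$ contains the first index of each of the first $t$ groups.

\textbf{Step 2: A greedy choice for large $t$.}
Set $\bw_0=\mathbf 0$. Given $\bw_{i-1}$, let $\bv_i=\bw_{i-1}/\norm{\bw_{i-1}}$, or a fixed unit vector if $\bw_{i-1}=\mathbf 0$. Choose the column $\bg$ in group $i$ that maximizes $-\bg^\tp\bv_i$, call the maximum $\zeta_i$, and set $\bw_i=\bw_{i-1}+\bg$. Since group $i$ is independent of the past, the $\zeta_i$ are independent maxima of $N$ standard normal variables. Their mean $\lambda>0$ satisfies $c\log(e/\delta)\le\lambda^2\le2\log N\le\ell$.

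The maximum is a $1$-Lipschitz function, so Gaussian concentration gives $\E e^{\lambda(\lambda-\zeta_i)}\le e^{\lambda^2/2}$. Equivalently, $\E e^{\lambda(\lambda/2-\zeta_i)}\le1$. Put $L=4\ell/\lambda$. By Markov's inequality, except with probability $\ell^2e^{-4\ell}$,
\begin{equation}\label{eq:intervals}
 \sum_{i=a}^b(\lambda/2-\zeta_i)\le L\qquad\text{for all }1\le a\le b\le\ell .
\end{equation}
Let $Y_i=\norm{\bw_i}$. By \eqref{eq:basic}, $Y_i^2\le Y_{i-1}^2-2\zeta_iY_{i-1}+4\ell$. Whenever $Y_{i-1}>L$, it follows that
\[
 Y_i\le\frac{Y_i^2+Y_{i-1}^2}{2Y_{i-1}}\le Y_{i-1}+\frac\lambda2-\zeta_i .
\]
Given $t$, let $i_0\le t$ be the last index with $Y_{i_0}\le L$. If $i_0<t$, then $Y_{i_0+1}\le L+2\sqrt\ell$, and the later increments sum to at most $L$ by \eqref{eq:intervals}. In all cases $Y_t\le2L+2\sqrt\ell\le10\ell/\lambda$.

\textbf{Step 3: Completion to a null vector.}
Let $T$ be either $T_t$ or the set of the first $t$ greedy choices, whichever has the shorter column sum. Then $\norm{\sum_{j\in T}\bg_j}^2\le C\ell\tau$. Prescribe $\by$ on $T\cup S$ as in the statement, put
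\[
 \by_I=-(\bG')^\dagger\Big(\sum_{j\in T}\bg_j+\alpha\sum_{j\in S}\bg_j\Big),
\]
and set the other entries to zero. Then $\bG\by=\mathbf 0$ and $\norm{\by_I}^2\le(32/M)(C\ell\tau+4\ell s\alpha^2)$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
If $t>\ell$, then $qM<d$ and the last part of Theorem~\ref{thm:fixedq} applies. So let $t\le\ell$, and work on the event of Lemma~\ref{lem:bad}. Take $\delta_0<\min\{1/16,1/(2C_*)\}$ and set
\[
 s=\lfloor4C_*^2\delta^2\tau\rfloor+1\le\ell,\qquad\alpha=\frac1{2C_*\delta}.
\]
If the constant in the theorem is at least $4C_*^2$, then the integer $\beta M$ is at least $s$. The vector $\by=\bB\bu$ from the lemma satisfies
\[
 \norm{\by_{(T\cup S)^c}}^2-\sum_{j\in S}y_j\le C_*\delta\tau-\frac s{4C_*\delta}<0 .
\]
Almost surely the rows of $\bB$ are nonzero and $\bz_i\ne\pm\bz_j$ for $i\ne j$. We may therefore perturb $\bu$ so that the $|y_j|$ are distinct, while the left side above stays negative and $y_j>1/2$ on $T$.

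Let $\bx^*=\bQ\bu$, and corrupt the equations in $S$ so that their residuals at $\bx^0=\mathbf 0$ equal $-1/2$. Let $T'$ consist of the $t$ indices outside $S$ with the largest $|y_j|$. These values exceed $1/2$, so they exceed all other absolute residuals, and $J=[M]\setminus T'$. Hence
\[
 \Gamma=\norm{\by_{(T'\cup S)^c}}^2-\sum_{j\in S}\Big(y_j+\frac14\Big)\le\norm{\by_{(T\cup S)^c}}^2-\sum_{j\in S}y_j<0 .
\]
Since \eqref{eq:step} holds with equality, the first step increases the mean squared error.
\end{proof}

\section{Analysis of the TrimmedSCRK algorithm}\label{sec:trimmed}

\begin{proof}[Proof of Theorem~\ref{thm:trimmed}]
Work on the event of Lemma~\ref{lem:delete}, and assume $\norm\bB_F^2\le CMd$ by \eqref{eq:frob}. Let $J'\subseteq J$ index the $qM$ smallest absolute residuals, with ties broken arbitrarily. Put $T=(J')^c\cup\mathcal C$, so that $|T|\le2t$. If the constant in the theorem is small enough, then $t\le h$ and, by Lemma~\ref{lem:l1},
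\[
 \norm{\by_T}_1\le\sqrt{2t}\,\norm\by\le C\sqrt{t/h}\,\norm\by_1\le\tfrac14\norm\by_1 .
\]
All rows in $T^c$ are clean and belong to $J'$. Therefore
\[
 \sum_{j\in J}\sign(r_j)y_j\ge\norm{\by_{T^c}}_1-\norm{\by_T}_1\ge\tfrac12\norm\by_1\qquad\text{and}\qquad\Lambda\ge\norm{\by_{T^c}}_1\ge\tfrac34\norm\by_1 .
\]
Since $\beta\le1-q$, there are at least $qM$ clean rows, and so $\Lambda\le\norm\by_1$. With the coefficients \eqref{eq:trimmed}, we obtain
\[
 \Gamma\ge\frac\Lambda{2M}\norm\by_1-\frac{\Lambda^2}{4M}\ge\frac{\Lambda\norm\by_1}{4M}\ge\frac{3\norm\by_1^2}{16M}\ge\frac{ch\ell}M\norm\bu^2,
\]
where the last step uses Lemma~\ref{lem:l1} again. We have $\bB_J\ne\mathbf 0$ by Lemma~\ref{lem:delete}(i). Thus \eqref{eq:step} gives a contraction at rate at least $ch\ell/(M^2d)\ge c\delta^2/(d\log(e/\delta))$, and iterating completes the proof.
\end{proof}

\section{Conclusion and future directions}\label{sec:conclusion}

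QuantileSCRK needs neither a tall system nor a large trusted block. On Gaussian data, the number of corruptions that it corrects in the sense of \eqref{eq:goal} has order $\ell^3/(M^2\log(eM/\ell))$, up to rounding. Each trusted equation lowers $M$ and leaves $\ell$ unchanged, so this formula also quantifies the value of external knowledge. TrimmedSCRK corrects order $\ell/\log(eM/\ell)$ corruptions, and its guarantee depends on such knowledge only through a logarithm.

We have not optimized the constants. It remains open whether QuantileSCRK converges quickly, but not monotonically, above the threshold of Theorem~\ref{thm:converse}. It would also be useful to remove the logarithm from the rate in Theorem~\ref{thm:trimmed}, and to extend the subsampled quantiles of \cite{CCMW25,CLNY26} to almost-square systems.

\end{document}
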